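\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\MDL}{\mathrm{MDL}}
\newcommand{\UMDL}{\overline{\mathrm{MDL}}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\Pe}{\hat{\mathsf{P}}}
\newcommand{\Rm}{\mathsf{R}}
\newcommand{\dd}{\mathrm{d}}

\title{Description Length and Generalization Guarantees for\\ Representation Learning Beyond Label Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned representation is useful only if the predictors trained on it generalize. For $K$-class classification from $n$ samples, Sefidgaran, Zaidi and Krasnowski bounded the generalization error of any decoder by $2\sqrt{(2\,\MDL+K+2)/n}$. Here $\MDL$ is the description length of the latent variables under a prior that is symmetric within each class. We show that the best such description length lies between $n$ and $2n$ times the empirical mutual information between input and representation given the label. This bound and its later refinements therefore stay away from zero whenever the representation retains within-class information.

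We strengthen the theorem in two ways that remove this obstruction. The prior may depend on each input through a reference encoder, and only the unordered collections of latent variables need to be described. The new bound is $2\sqrt{\UMDL/n}+\sqrt{d/n}$, where $\UMDL\le\MDL$ and the effective dimension $d$ is at most $K$ for the earlier priors. It has fast-rate and tail versions, and it tends to zero on simple encoders for which the earlier bounds are vacuous with every admissible prior. We also prove a converse for each learning algorithm. Once the labels carry one random bit that was not used to train the encoder, the optimized bound matches the worst train--test discrepancy over decoders and bounded losses, up to logarithmic factors and an additive $K$.
\end{abstract}

\section{Introduction}
Many classifiers consist of an encoder, which maps an input $X$ to a latent variable $U$, and a decoder, which predicts the label $Y$ from $U$. Both are fitted to the same data. A basic question is which property of the encoder alone prevents overfitting, whatever decoder is placed after it.

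\textbf{Information Bottleneck.} The information bottleneck \cite{TPB} and its conditional variant \cite{Fischer} propose $I(X;U)$ or $I(X;U|Y)$ as that property. These quantities do not distinguish simple encoders from complicated ones \cite{AG}. A quantizer with a few thresholds and a lookup table can carry the same information and generalize very differently.

\textbf{MDL of latent variables.} Building on \cite{BL}, Sefidgaran, Zaidi and Krasnowski \cite{SZK23} proposed the minimum description length (MDL) of the latent variables of a training set and a ghost set. Their main result \cite[Theorem~4]{SZK23} reads, in its lossless form,
\begin{equation}\label{eq:old}
\E[\gen(S,W)]\le 2\sqrt{\frac{2\,\MDL(\Q)+K+2}{n}}.
\end{equation}
It holds for every \emph{type-III} prior $\Q$, that is, every prior invariant under permutations of latent variables with the same label. Later papers \cite{SZK25,SKZ25} state \eqref{eq:old} without the leading factor $2$. The strongest refinement we know is \cite[Theorem~1]{SZK25}. It bounds a Jensen--Shannon discrepancy $h_D$ between training and test risks by $(\MDL(\Q)+\log n)/n$ plus a nonnegative residual caused by unequal label frequencies.

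\textbf{The cost of label symmetry.} These classification bounds share one complexity measure, and a type-III prior cannot use $X_i$ to predict $U_i$. Even a fixed encoder is thus charged for every sample. Futami and Fujisawa \cite{FF} noticed that a related term does not converge for vector-quantized autoencoders, and obtained a convergent bound for that model. Appendix~\ref{app:related} discusses this and other related work.

\textbf{Contributions.}
\begin{itemize}[leftmargin=*]
\item We prove that the optimal $\MDL(\Q)$ is $n$ times the empirical $I(X;U|Y)$, within a factor of two (Theorem~\ref{th:barrier}). A vanishing bound therefore needs a smaller complexity measure.
\item Our main result, Theorem~\ref{th:main}, admits a larger class of priors, charges a smaller description length, and controls all decoders and bounded losses at once. For type-III priors it improves \eqref{eq:old}, with or without the factor $2$. For learned quantizers it gives $h_D=\mathcal O(\log n/n)$ in cases where the bounds above are vacuous with every admissible prior.
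\item We bound the new description length from above by the overfitting that actually occurs, for each data distribution and each algorithm (Theorem~\ref{th:converse}).
\end{itemize}

\textbf{Notation.} Logarithms are natural, $[N]=\{1,\dots,N\}$, $0/0=0$, and $\nu f=\int f\,\dd\nu$. Spaces are standard Borel, and all maps and selections are assumed measurable. With $h_b$ the binary entropy in nats, let
\[
h_D(x,x')=2h_b\Big(\frac{x+x'}{2}\Big)-h_b(x)-h_b(x')\in[0,2\log 2].
\]
\begin{definition}[Effective dimension]\label{def:dim}
For probability measures $\nu_1,\dots,\nu_N$ on one space, let $\nu=\sum_i\nu_i$ and $\phi_i=\dd\nu_i/\dd\nu$, with versions such that $\phi_i\ge0$ and $\sum_i\phi_i=1$ everywhere. Set
\[
\dim(\nu_1,\dots,\nu_N)=\sum\nolimits_{i}\int\phi_i^2\,\dd\nu\in[1,N].
\]
\end{definition}
This is one plus the $\chi^2$-information between a uniform index $i$ and a draw from $\nu_i$. For point masses it counts the distinct points. It is additive over groups of measures that live on disjoint sets. If the $\nu_i$ have densities $p_i$, it equals $\int\sum_ip_i^2/\sum_ip_i$ and is at most $\int\max_ip_i$.

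\textbf{Problem setup.} Let $Z_i=(X_i,Y_i)\in\mathcal X\times[K]$, $i\in[2n]$, be i.i.d.\ with law $\mu$. The training set is $S=(Z_1,\dots,Z_n)$ and the ghost set is $S'=(Z_{n+1},\dots,Z_{2n})$. A randomized algorithm maps $S$ to $W=(W_e,W_d)$. The encoder draws the $U_i$ independently from $P_i=P_{U|X=X_i,W_e}$. A \emph{prior} $\Q$ is a conditional law of $U^{2n}$ given $(S,S',W_e)$, and
\[
\MDL(\Q)=\E\big[\KL(P_1\otimes\dots\otimes P_{2n}\,\|\,\Q)\big].
\]
The training and population laws of $(U,Y)$ are
\[
\Pe=\frac1n\sum_{i\le n}P_i\otimes\delta_{Y_i},\qquad \Pp=\int P_{U|X=x,W_e}\otimes\delta_y\,\mu(\dd x,\dd y).
\]
A decoder and a $[0,1]$-valued loss determine a function $f(u,y)\in[0,1]$, with empirical risk $\Pe f$ and population risk $\Pp f$. The setting of \cite{SZK23} is $f(u,y)=\Pr(\hat Y\neq y\,|\,u,W_d)$. For this choice we write $\hat{\mathcal L}=\Pe f$, $\mathcal L=\Pp f$ and $\gen(S,W)=\mathcal L-\hat{\mathcal L}$. We shall bound the decoder-free quantity
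\begin{equation}\label{eq:G}
\G=n\,\E\Big[\sup_{0\le f\le1}h_D(\Pe f,\Pp f)\Big].
\end{equation}
It gives both a slow and a fast rate, as proved in Appendix~\ref{pr:rates}.
\begin{lemma}\label{lem:rates}
However the decoder is trained, $h_D(\E\hat{\mathcal L},\E\mathcal L)\le\G/n$ and
\[
\E[\gen(S,W)]\le\min\Big\{\sqrt{\G/n},\ \ 2\sqrt{\E[\hat{\mathcal L}]\,\G/n}+2\G/n\Big\}.
\]
Moreover, $\G=o(n)$ if and only if $\E\sup_f|\Pp f-\Pe f|\to0$.
\end{lemma}

\section{Limits of generalization bounds using type-III priors}\label{sec:barrier}
Let $\bar P_y$ be the average of the $P_i$ over the indices $i\in[2n]$ with $Y_i=y$. The empirical version of $I(X;U|Y)$ on the pooled sample is
\[
\hat I=\frac1{2n}\sum\nolimits_{i\le2n}\KL(P_i\|\bar P_{Y_i}).
\]
\begin{theorem}\label{th:barrier}
For every data distribution and every learning algorithm,
\[
n\,\E[\hat I]\ \le\ \inf_{\Q\text{ of type III}}\MDL(\Q)\ \le\ 2n\,\E[\hat I].
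\]
For $n\ge2$, the left side is at least $\frac12\lfloor n/2\rfloor\,\E\big[\mathbf 1\{Y_{n+1}=Y_{n+2}\}\,\mathrm{TV}(P_{n+1},P_{n+2})^2\big]$.
\end{theorem}
The proof is in Appendix~\ref{pr:barrier}. Dependence among the coordinates of a type-III prior thus saves at most a factor of two over a product prior. For an encoder fixed in advance, $\MDL(\Q)$ grows at least linearly in $n$ unless $U$ and $X$ are independent given $Y$.

\textbf{A learned quantizer.} Let $X$ be real with a continuous law, and let $m$ divide $n$. The encoder places $m-1$ thresholds at empirical quantiles and outputs the index of the cell containing $X$. Each output occurs $n/m$ times on $S$, so the empirical entropy of $U$ given $Y$ on $S$ is at least $\log(m/K)$. The training terms alone give $\hat I\ge\frac12\log(m/K)$. If $m\ge16K$, then
\begin{equation}\label{eq:vacuous}
\MDL(\Q)\ge2n\log2\qquad\text{for every type-III prior.}
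\end{equation}
The right side of \eqref{eq:old} then exceeds $1$, even without its factor $2$. The bound of \cite{SZK25} exceeds the maximum of $h_D$. Both failures persist for all $n$.

\section{Generalization bounds in terms of unordered latent variable complexity}
\subsection{Compressibility framework}
We first let the prior look at each input through a reference encoder. The reference encoder must be chosen without knowing which samples are used for training. The other ingredients may depend on the training set freely.

\begin{definition}[Type-IV priors]\label{def:IV}
A prior is of \emph{type IV} if, given $(S,S',W_e)$, it is the law of $U^{2n}$ generated as follows.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Draw $\theta\sim\Pi(\cdot|S,S')$, where $\Pi$ is unchanged by swapping $Z_i$ with $Z_{n+i}$, for any $i\in[n]$. The parameter $\theta$ indexes a Markov kernel $q_\theta(\cdot|z)$, the \emph{reference encoder}.
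\item Draw $V_i\sim q_\theta(\cdot|Z_i)$ independently. Independently of these, draw $\xi^{2n}$ from a law that is invariant under label-preserving permutations. This law may depend on $(S,S',W_e,\theta)$.
\item Output $U_i=F(V_i,Y_i,\xi_i)$. The map $F$ may depend on $(S,S',W_e,\theta)$, but not on $i$.
\end{enumerate}
Let $\nu_i=q_\theta(\cdot|Z_i)\otimes\delta_{Y_i}$. The prior has \emph{dimension at most $d$} if $\dim(\nu_1,\dots,\nu_{2n})\le d$ almost surely. It is a \emph{cluster prior} if each $q_\theta$ is deterministic and $\Pi$ is invariant under all permutations of $Z^{2n}$.
\end{definition}
Taking $V_i$ constant and $F(v,y,\xi)=\xi$ shows that every type-III prior is a cluster prior of dimension at most $K$.

Next, the risks do not depend on the order of the samples, so this order need not be described.
\begin{definition}[Unordered description length]\label{def:bag}
Let $\mathcal B$ be the pair of multisets $\{(U_i,Y_i)\}_{i\le n}$ and $\{(U_i,Y_i)\}_{i>n}$. Let $P_{\mathcal B|S,W_e}$ and $\Q_{\mathcal B|S,W_e}$ be its conditional laws when $U^{2n}$ comes from the encoder and from $\Q$, respectively. In both, $S'\sim\mu^{\otimes n}$ is integrated out. Set
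\[
\UMDL(\Q)=\E\big[\KL(P_{\mathcal B|S,W_e}\,\|\,\Q_{\mathcal B|S,W_e})\big].
\]
\end{definition}
By data processing, $\UMDL(\Q)\le\MDL(\Q)$. The generalization bounds below therefore also hold with $\MDL(\Q)$, which is often easier to compute.

\subsection{Generalization bounds using type-IV priors}
The following is our main result. Its proof is in Appendix~\ref{pr:main}.
\begin{theorem}[Generalization bound beyond label symmetry]\label{th:main}
Let $n\ge1$ and let $\Q$ be a type-IV prior of dimension at most $d$.
\begin{enumerate}[label=\roman*.,leftmargin=*]
\item We have $\G\le\big(2\sqrt{\UMDL(\Q)}+\sqrt d\big)^2$. In particular, for any decoder,
\[
\E[\gen(S,W)]\le2\sqrt{\frac{\UMDL(\Q)}{n}}+\sqrt{\frac dn}.
\]
\item If $\Q$ is a cluster prior, then $\G\le\UMDL(\Q)+d\log(n+1)$.
\item If $\Q$ is of type III, then $\G\le2\,\UMDL(\Q)+K\log2$.
\end{enumerate}
\end{theorem}

\textbf{Relation to earlier bounds.} Part i implies \eqref{eq:old}, because $(2\sqrt a+\sqrt K)^2\le8a+2K$. Part iii also improves the version of \eqref{eq:old} stated in \cite{SZK25,SKZ25}. Part ii has the same coefficient $1$ as the fast-rate bound of \cite{SZK25}, with a different remainder. The main gain is that $\UMDL(\Q)+d$ can be bounded or logarithmic in $n$ when every type-III $\MDL$ is linear in $n$.

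\textbf{Clustered representations.} Let $\mathcal C$ be a fixed class of maps $\mathcal X\times[K]\to[m]$ with at most $\Gamma$ distinct restrictions to any $2n$ points.
\begin{corollary}\label{cor:cluster}
Let an assignment $c\in\mathcal C$ and distributions $Q_{y,v}$, $y\in[K]$, $v\in[m]$, be chosen arbitrarily from $(S,W_e)$. Then
\[
\G\le\E\Big[\sum\nolimits_{i\le2n}\KL\big(P_i\,\|\,Q_{Y_i,c(Z_i)}\big)\Big]+\log\Gamma+mK\log(n+1).
\]
\end{corollary}
The assignment rule is paid for once, through $\log\Gamma$. For the quantizer of Section~\ref{sec:barrier}, take $Q_{y,v}=\delta_v$ and $\Gamma=(2n+1)^{m-1}$. The divergences vanish, and
\[
\G\le(m-1)\log(2n+1)+mK\log(n+1),
\]
in contrast with \eqref{eq:vacuous}. With $c$ the nearest-center rule, the divergences in the corollary are those of the category-dependent regularizer of \cite{SZK23}. For $m>1$, that paper justifies the regularizer only as an approximation to a symmetric prior.

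\textbf{Gaussian encoders.} Let $P_{U|X=x,W_e}=\mathcal N(a_{W_e}(x),\sigma^2\mathrm I_p)$, where $a_{W_e}$ lies in a fixed class of maps $\mathcal X\to[0,1]^p$. Suppose that on any $2n$ inputs this class has a cover of radius $r$, in root-mean-square Euclidean distance, by at most $\Gamma_r$ maps into $[0,1]^p$.
\begin{corollary}\label{cor:gauss}
For such encoders,
\[
\sqrt{\G}\le2\sqrt{\log\Gamma_r+nr^2/\sigma^2}+\sqrt{K}\Big(1+\frac1{\sigma\sqrt{2\pi}}\Big)^{p/2}.
\]
\end{corollary}
A fixed Gaussian encoder of this form thus has $\G=\mathcal O(1)$. Both corollaries follow from a choice of prior, given in Appendix~\ref{pr:cor}.

\textbf{Lossy compressibility.} The full statement of \cite[Theorem~4]{SZK23} allows a surrogate encoder $\hat W_e\sim P_{\hat W_e|S}$ such that $\E[\gen(S,W)-\gen(S,(\hat W_e,W_d))]\le\epsilon$. The supremum in \eqref{eq:G} covers $W_d$, so Theorem~\ref{th:main} applied to $\hat W_e$ gives
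\[
\E[\gen(S,W)]\le2\sqrt{\UMDL(\Q)/n}+\sqrt{d/n}+\epsilon,
\]
with $\UMDL$ computed for $\hat W_e$. Parts ii and iii extend in the same way. The comparisons above hold for each choice of $(\hat W_e,\epsilon)$. Theorem~\ref{th:barrier} also applies to $\hat W_e$, so the earlier lossy bound can vanish only with a surrogate whose own $\E[\hat I]$ vanishes.

\section{Tightness of the bounds}
The coefficient $1$ in part ii cannot be lowered. Let $X$ be non-atomic, $Y$ constant, and $U=\mathbf 1\{X\text{ occurs in }S\}$. Then $\G=2n\log2$, and the fair-coin prior has $\MDL(\Q)=2n\log2$ and $d=1$.

The order $\sqrt{d/n}$ in part i is also necessary. Let $U=X$ be uniform on $[d]$, with $2\le d\le n$ and $Y$ constant. Using this encoder as its own reference gives $\MDL(\Q)=0$. A binomial variable with parameters $n$ and $t\in[1/n,1-1/n]$ has mean absolute deviation at least $\sqrt{nt(1-t)/2}$ \cite{BK}. Hence $\E\sup_f(\Pp f-\Pe f)\ge\sqrt{(d-1)/(8n)}$.

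The next result concerns every algorithm. Define
\[
\bar d=\E\big[\dim(P_1\otimes\delta_{Y_1},\dots,P_n\otimes\delta_{Y_n})\big],\qquad\psi(x)=x\log(2en/x),\quad\psi(0)=0.
\]
The function $\psi$ is concave and increasing on $[0,2n]$. Say that the labels \emph{carry a fresh bit} if $Y=(Y^0,B)$, where $B$ is uniform on $\{\pm1\}$ and independent of $(X,Y^0)$, and $W_e$ is trained on $(X_i,Y_i^0)_{i\le n}$ only. The decoder may use the bits. Any problem takes this form after a random bit is appended to each label, with the encoder unchanged.

\begin{theorem}\label{th:converse}
For every data distribution and every learning algorithm, there is a type-III product prior $\Q^*$ with the following properties.
\begin{enumerate}[label=\roman*.,leftmargin=*]
\item $\UMDL(\Q^*)\le3\psi(\G)+\psi(\bar d)$.
\item If the labels carry a fresh bit, then $\bar d\le80\,\psi(\G)$, and
\[
\frac{\G-K\log2}{2}\ \le\ \UMDL(\Q^*)\ \le\ 83\,\G\,\log(2en)\log(2en/\G).
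\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{pr:converse}. Suppose that $K=o(n)$, and that either $\bar d=o(n)$ or the labels carry a fresh bit. Theorems~\ref{th:main} and~\ref{th:converse} and Lemma~\ref{lem:rates} then give
\[
\inf_{\Q\text{ of type III}}\UMDL(\Q)=o(n)\quad\Longleftrightarrow\quad\E\sup_f|\Pp f-\Pe f|\to0.
\]
Under these conditions a short unordered description is both necessary and sufficient for generalization with all decoders and bounded losses. By \eqref{eq:vacuous}, the same statement is false for $\MDL$.

\begin{thebibliography}{99}
\bibitem{TPB} N. Tishby, F. Pereira and W. Bialek. The information bottleneck method. arXiv:physics/0004057, 2000.
\bibitem{Fischer} I. Fischer. The conditional entropy bottleneck. \emph{Entropy}, 2020.
\bibitem{AG} R. A. Amjad and B. C. Geiger. Learning representations for neural network-based classification using the information bottleneck principle. \emph{IEEE TPAMI}, 2019.
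\bibitem{BL} A. Blum and J. Langford. PAC-MDL bounds. \emph{COLT}, 2003.
\bibitem{SZK23} M. Sefidgaran, A. Zaidi and P. Krasnowski. Minimum description length and generalization guarantees for representation learning. \emph{NeurIPS}, 2023. arXiv:2402.03254.
\bibitem{SZK25} M. Sefidgaran, A. Zaidi and P. Krasnowski. Generalization guarantees for representation learning via data-dependent Gaussian mixture priors. \emph{ICLR}, 2025. arXiv:2502.15540.
\bibitem{SKZ25} M. Sefidgaran, P. Krasnowski and A. Zaidi. Multiview representation learning via distributed joint latent space structuring. arXiv:2504.18455.
\bibitem{FF} F. Futami and M. Fujisawa. Information-theoretic generalization analysis for VQ-VAEs: a role of latent variables. \emph{NeurIPS}, 2025. arXiv:2505.19470.
\bibitem{BK} D. Berend and A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. \emph{Statistics \& Probability Letters}, 2013.
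\bibitem{KDJH} K. Kawaguchi, Z. Deng, X. Ji and J. Huang. How does information bottleneck help deep learning? \emph{ICML}, 2023.
\bibitem{HKS} H. Hafez-Kolahi, S. Kasaei and M. Soleymani-Baghshah. Do compressed representations generalize better? arXiv:1909.09706.
\bibitem{Audibert} J.-Y. Audibert. \emph{PAC-Bayesian statistical learning theory}. PhD thesis, Universit\'e Paris VI, 2004.
\bibitem{SZ} T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. \emph{COLT}, 2020.
\bibitem{VG} L. R. Varshney and V. K. Goyal. Toward a source coding theory for sets. \emph{Data Compression Conference}, 2006.
\bibitem{HJ} M. D. Hoffman and M. J. Johnson. ELBO surgery: yet another way to carve up the variational evidence lower bound. \emph{NIPS Workshop on Advances in Approximate Bayesian Inference}, 2016.
\bibitem{CLL} E. Carlen, E. H. Lieb and M. Loss. An inequality of Hadamard type for permanents. \emph{Methods and Applications of Analysis}, 2006. arXiv:math/0508096.
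\bibitem{CC} E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{GAFA}, 2009.
\bibitem{HN} Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.
\bibitem{BNOP} A. Bhatt, B. Nazer, O. Ordentlich and Y. Polyanskiy. Information-distilling quantizers. \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{PJL} A. Pensia, V. Jog and P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. \emph{IEEE Trans. Inf. Theory}, 2024.
\end{thebibliography}

\appendix
\begin{center}\Large\bf Appendices\end{center}
Appendix~\ref{app:tail} states tail bounds. Appendix~\ref{app:related} describes related work and the origin of the tools we use. Appendix~\ref{app:concl} discusses the scope of the results, and Appendix~\ref{app:proofs} contains the proofs.

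\section{Additional theoretical results}\label{app:tail}
\begin{theorem}\label{th:tail}
Let $\Q$ be a type-IV prior of dimension at most $d$, let $\delta\in(0,1)$, and put
\[
C=\KL(P_{\mathcal B|S,W_e}\|\Q_{\mathcal B|S,W_e})+\log(1/\delta).
\]
With probability at least $1-\delta$ over $(S,W_e)$, we have $n\sup_fh_D(\Pe f,\Pp f)\le8C+2d$. For a cluster prior, the same statement holds with right side $C+d\log(n+1)$.
\end{theorem}
The proof is in Appendix~\ref{pr:tail}.

\section{Related works}\label{app:related}
\textbf{Generalization bounds.} The closest work in aim is \cite{FF}. It uses a permutation-symmetric prior to obtain a convergent, decoder-independent bound on the reconstruction loss of autoencoders with a finite codebook. Theorem~\ref{th:main} concerns classification with arbitrary latent spaces, contains \eqref{eq:old}, and comes with a converse. Separate accounting for the complexity of the encoder and of its output also appears in \cite{KDJH,HKS}. Uniform convergence gives rates similar to those in our examples; their role here is to separate the two description lengths.

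\textbf{Origin of the tools.} The symmetry imposed on $\Pi$ is that of almost exchangeable priors \cite{Audibert} and of conditional mutual information \cite{SZ}. The hypergeometric count in part ii of Theorem~\ref{th:main} follows \cite{BL,SZK23}. Coding a multiset in place of a sequence is studied in \cite{VG}. The split of an average divergence into mutual information and an aggregated divergence is used in \cite{HJ}.

Theorem~\ref{th:barrier} applies the permanent inequality of \cite{CLL} through its known duality with entropy subadditivity \cite{CC}. Lemma~\ref{lem:mixture} is a variant of a bound of Han and Niles-Weed \cite{HN}, proved by their method and adjusted to allow singular measures. The threshold argument in Appendix~\ref{pr:converse} is a reverse data-processing inequality of the kind found in \cite{BNOP,PJL}.

\section{Conclusion and future directions}\label{app:concl}
Type-III priors tie the MDL of the latent variables to conditional mutual information. Reference encoders and unordered descriptions remove this tie while keeping the guarantee independent of the decoder.

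The converse has two limitations. It is stated for the supremum over decoders and bounded losses, so a particular decoder with the 0-1 loss may generalize better than it suggests. Without a fresh bit, it keeps the term $\psi(\bar d)$. We do not know whether both of its logarithms are needed. Also, like $\MDL$, the quantity $\UMDL$ depends on unseen data, and estimating it well enough to guide training is left open.

\section{Proofs}\label{app:proofs}
\subsection{General proof techniques}
We use the Donsker--Varadhan inequality in the form
\begin{equation}\label{eq:DV}
\E_{P}\log\Psi\le\KL(P\|Q)+\log\E_{Q}\Psi,
\end{equation}
for bounded $\Psi\ge0$ with $\log\Psi$ integrable under $P$. We also use the following inequality.
\begin{lemma}[{\cite[Theorem~1.1]{CLL}}]\label{lem:CLL}
If $a_{ij}\ge0$ for $i,j\in[N]$ and $\pi$ is a uniform permutation of $[N]$, then
\[
\E_\pi\prod_ia_{i\pi(i)}\le\prod_i\Big(\frac1N\sum_ja_{ij}^2\Big)^{1/2}.
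\]
\end{lemma}
For $|t|\le1$, let $\varphi(t)=(1+t)\log(1+t)+(1-t)\log(1-t)=\sum_{k\ge1}\frac{t^{2k}}{k(2k-1)}$. The series gives
\begin{equation}\label{eq:phi}
t^2\le\varphi(t)\le(2\log2)\,t^2.
\end{equation}

One test function handles all decoders. Let $\Rm=(\Pe+\Pp)/2$ and $g=\dd\Pe/\dd\Rm-1$, with $|g|\le1$ everywhere. Then $\dd\Pp/\dd\Rm=1-g$, and $g$ depends only on $(S,W_e)$. Put $s_i=1$ for $i\le n$ and $s_i=-1$ for $i>n$, and define
\[
\Phi=\prod\nolimits_{i\le2n}\big(1+s_ig(U_i,Y_i)\big).
\]
This is a function of $(S,W_e,\mathcal B)$. We write $\E$ for expectation when $U^{2n}$ comes from the encoder, and $\E_\Q$ when it comes from the prior. Both include the randomness of $(S,S',W_e)$. Given $(S,W_e)$, the ghost pairs $(U_i,Y_i)$ produced by the encoder have law $\Pp$. Hence
\begin{equation}\label{eq:score}
\E[\log\Phi\,|\,S,W_e]=n\,\Rm\varphi(g)=n\big[\KL(\Pe\|\Rm)+\KL(\Pp\|\Rm)\big]\ge n\sup_fh_D(\Pe f,\Pp f).
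\end{equation}
The last step is data processing through the channel that outputs a Bernoulli variable of mean $f(u,y)$. Set $\J=\E\log\Phi$, so that $\G\le\J$. The divergence between the two joint laws of $(S,W_e,\mathcal B)$ is $\UMDL(\Q)$. Thus \eqref{eq:DV} gives, for $\beta>0$,
\begin{equation}\label{eq:master}
\beta\,\G\le\beta\,\J\le\UMDL(\Q)+\log\E_\Q\Phi^\beta.
\end{equation}
Below, $N_y$ is the number of indices $i\in[2n]$ with label $y$, and $n_y$ is the number of those with $i\le n$. Empty classes are omitted.

\subsection{Proof of Lemma~\ref{lem:rates}}\label{pr:rates}
With $a=(x+x')/2$ and $b=(x-x')/2$, we have $h_D(x,x')=a\varphi(b/a)+(1-a)\varphi(b/(1-a))$. By \eqref{eq:phi} and $t^2\le|t|$,
\[
\max\Big\{(x-x')^2,\frac{(x-x')^2}{2(x+x')}\Big\}\le h_D(x,x')\le(2\log2)|x-x'|.
\]
This proves the last claim. Joint convexity of relative entropy gives $h_D(\E\hat{\mathcal L},\E\mathcal L)\le\G/n$. So $\gamma=\E[\gen(S,W)]$ satisfies $\gamma^2\le\G/n$ and $\gamma^2\le(4\E\hat{\mathcal L}+2\gamma)\G/n$. Solving for $\gamma$ gives the two rates.\qed

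\subsection{Proof of Theorem~\ref{th:barrier}}\label{pr:barrier}
The type-III prior $\bigotimes_i\bar P_{Y_i}$ gives the upper bound.

For the lower bound, fix $(S,S',W_e)$. Let $r_i=\dd P_i/\dd\bar P_{Y_i}\ge0$, with versions such that $\sum_{i:Y_i=y}r_i=N_y$ everywhere. Let $\pi$ be a uniform label-preserving permutation. For any $u^{2n}$, Lemma~\ref{lem:CLL} applied in each class gives
\[
\E_\pi\prod_j\sqrt{r_{\pi(j)}(u_j)}\le\prod_j\Big(\frac1{N_{Y_j}}\sum_{i:Y_i=Y_j}r_i(u_j)\Big)^{1/2}=1.
\]
So $\Psi=\prod_i\sqrt{r_i(U_i)}$ has mean at most $1$ under any type-III prior. By \eqref{eq:DV},
\[
\KL\Big(\bigotimes\nolimits_iP_i\,\Big\|\,\Q\Big)\ge\frac12\sum\nolimits_i\KL(P_i\|\bar P_{Y_i})=n\hat I.
\]
Finally, if $Y_i=Y_j=y$, Pinsker's inequality and the triangle inequality give $\KL(P_i\|\bar P_y)+\KL(P_j\|\bar P_y)\ge\mathrm{TV}(P_i,P_j)^2$. Sum this over $\lfloor n/2\rfloor$ disjoint pairs of ghost indices and take expectations.\qed

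\subsection{Proof of Theorem~\ref{th:main}}\label{pr:main}
\subsubsection{Part i}
Let $\nu_i$ be as in Definition~\ref{def:IV} and $\nu,\phi_i$ as in Definition~\ref{def:dim}. Put $\Delta=\sum_{i\le2n}s_i\phi_i$.

\emph{Step 1: removing the dependence on the trained model.} Fix $(S,S',W_e,\theta)$. We may replace $\xi_i$ by $\xi_{\pi(i)}$, where $\pi$ is an independent uniform label-preserving permutation. Fix $\xi^{2n}$ as well, and define
\[
\tilde g(v,y)=\frac1{N_y}\sum_{j:Y_j=y}g\big(F(v,y,\xi_j),y\big)\in[-1,1].
\]
For $Y_i=Y_j$, let $a_{ij}=\E_{V_i}\big[(1+s_ig(F(V_i,Y_i,\xi_j),Y_i))^{1/4}\big]$. Since the $V_i$ are independent, Lemma~\ref{lem:CLL} gives
\[
\E_{\pi,V^{2n}}\Phi^{1/4}=\E_\pi\prod_ia_{i\pi(i)}\le\prod_i\Big(\frac1{N_{Y_i}}\sum_{j:Y_j=Y_i}a_{ij}^2\Big)^{1/2}\le\prod_i\Big(\nu_i\sqrt{1+s_i\tilde g}\Big)^{1/2}.
\]
The last step uses Jensen's inequality twice: for the square inside $a_{ij}^2$, and for the square root under the average over $j$.

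Let $h=(\sqrt{1+\tilde g}-\sqrt{1-\tilde g})/2$. For $s=\pm1$,
\[
\sqrt{1+s\tilde g}=\sqrt{1-h^2}+sh\le1+sh-h^2/2.
\]
Using $1+x\le e^x$ and $\sum_i\phi_i=1$, the product above is at most
\[
\exp\Big(\frac12\int\big(h\Delta-h^2/2\big)\dd\nu\Big)\le\exp\Big(\frac14\int\Delta^2\dd\nu\Big).
\]
The right side depends only on $(S,S',\theta)$. For $\tau\in(0,1)$, the conditional Jensen inequality for $x\mapsto x^\tau$ now yields
\begin{equation}\label{eq:step1}
\E_\Q\Phi^{\tau/4}\le\E\exp\Big(\frac\tau4\int\Delta^2\dd\nu\Big).
\end{equation}

\emph{Step 2: symmetrization.} For $i\in[n]$, let $\chi_i=\phi_i-\phi_{n+i}$, so that $\Delta=\sum_i\chi_i$. Swapping $Z_i$ with $Z_{n+i}$ preserves the law of $(S,S',\theta)$. It leaves $\nu$ unchanged and flips the sign of $\chi_i$. The right side of \eqref{eq:step1} therefore equals
\[
\E\,\E_\omega\exp\Big(\frac\tau2\,\omega^\top M\omega\Big),\qquad M_{ij}=\frac12\int\chi_i\chi_j\,\dd\nu,
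\]
where $\omega$ is uniform on $\{\pm1\}^n$.

The matrix $M$ is positive semidefinite. Since $\chi_i^2\le\phi_i^2+\phi_{n+i}^2$, we have $\tr M\le d/2$. For $x\in\mathbb R^n$, the Cauchy--Schwarz inequality gives $(\sum_ix_i\chi_i)^2\le\sum_ix_i^2(\phi_i+\phi_{n+i})$. Integrating against $\nu$ shows that $M\preceq\mathrm I$.

\emph{Step 3: Gaussian comparison.} Let $\zeta\sim\mathcal N(0,\mathrm I_n)$. Using $\cosh x\le e^{x^2/2}$,
\[
\E_\omega e^{\frac\tau2\omega^\top M\omega}=\E_\zeta\E_\omega e^{\sqrt\tau\,\omega^\top M^{1/2}\zeta}\le\E_\zeta e^{\frac\tau2\zeta^\top M\zeta}=\det(\mathrm I-\tau M)^{-1/2}.
\]
Each eigenvalue $\lambda\in[0,1]$ satisfies $-\log(1-\tau\lambda)\le\tau\lambda/(1-\tau)$. Therefore
\begin{equation}\label{eq:mgf1}
\log\E_\Q\Phi^{\tau/4}\le\frac{\tau d}{4(1-\tau)}.
\end{equation}
By \eqref{eq:master}, $\G\le4\,\UMDL(\Q)/\tau+d/(1-\tau)$. The infimum over $\tau\in(0,1)$ is $(2\sqrt{\UMDL(\Q)}+\sqrt d)^2$. Lemma~\ref{lem:rates} gives the bound on the generalization error.\qed

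\subsubsection{Part ii}
Fix $(S,S',W_e,\theta)$. The values $(V_i,Y_i)$ are now deterministic and split $[2n]$ into at most $d$ cells. The conditional law of $U^{2n}$ is invariant under permutations within cells.

Suppose that cell $c$ contains $k_c$ training indices, and write $g_i=g(U_i,Y_i)$. Averaging $\prod_{i\in c}(1+s_ig_i)$ over permutations of the latent variables in $c$ gives
\[
\binom{|c|}{k_c}^{-1}\sum_{\substack{t\in\{\pm1\}^c\\ \#\{i:\,t_i=1\}=k_c}}\ \prod_{i\in c}(1+t_ig_i)\le\binom{|c|}{k_c}^{-1}2^{|c|}.
\]
Indeed, the terms are nonnegative, and their sum over all $t\in\{\pm1\}^c$ is $2^{|c|}$. Thus
\[
\E_\Q\Phi\le4^n\,\E\prod\nolimits_c\binom{|c|}{k_c}^{-1}.
\]
The last product depends only on $(S,S',\theta)$, whose law is invariant under all permutations of $Z^{2n}$. Under a uniform permutation, a count vector $(k_c)$ has probability $\prod_c\binom{|c|}{k_c}/\binom{2n}{n}$. The counts sum to $n$, so there are at most $(n+1)^{d-1}$ such vectors. Since $\binom{2n}{n}\ge4^n/(2\sqrt n)\ge4^n/(n+1)$,
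\begin{equation}\label{eq:mgf2}
\E_\Q\Phi\le(n+1)^d.
\end{equation}
Apply \eqref{eq:master} with $\beta=1$.\qed

\subsubsection{Part iii}
Let
\[
\Lambda=\sum_y\frac{N_y}2\,\varphi\Big(\frac{2n_y-N_y}{N_y}\Big)=\sum_y\max_{|t|\le1}\log\big[(1+t)^{n_y}(1-t)^{N_y-n_y}\big].
\]
Fix $(S,S',W_e)$ and $U^{2n}$, and let $\bar g_y$ be the average of $g(U_i,y)$ over class $y$. By Lemma~\ref{lem:CLL}, the average of $\Phi^{1/2}$ over label-preserving permutations of $U^{2n}$ is at most $\prod_i(1+s_i\bar g_{Y_i})^{1/2}\le e^{\Lambda/2}$. Hence $\E_\Q[\Phi^{1/2}e^{-\Lambda/2}]\le1$. Since $\Lambda$ is a function of $\mathcal B$, \eqref{eq:DV} gives $\J\le2\,\UMDL(\Q)+\E\Lambda$.

Independent random swaps of the pairs $(Z_i,Z_{n+i})$ preserve $N_y$. Under these swaps, $(2n_y-N_y)^2$ has mean
\[
\sum\nolimits_{i\le n}\big(\mathbf 1\{Y_i=y\}-\mathbf 1\{Y_{n+i}=y\}\big)^2\le N_y.
\]
By \eqref{eq:phi}, $\E\Lambda\le K\log2$.\qed

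\subsection{Proofs of Corollaries~\ref{cor:cluster} and~\ref{cor:gauss}}\label{pr:cor}
For Corollary~\ref{cor:cluster}, choose one member of $\mathcal C$ for each restriction to the pooled sample, as a function of the unordered sample. Let $\Pi$ be uniform on these members and put $V_i=\theta(Z_i)$. Let the $\xi_i$ be i.i.d.\ uniform on $[0,1]$, and choose $F$ so that $F(v,y,\xi_i)\sim Q_{y,v}$. This is a cluster prior of dimension at most $mK$, and $\Q\ge\Gamma^{-1}\bigotimes_iQ_{Y_i,c(Z_i)}$ as measures. So $\MDL(\Q)$ is at most the sum of the first two terms in the corollary. Apply part ii of Theorem~\ref{th:main}.

For Corollary~\ref{cor:gauss}, let $\Pi$ be uniform on a cover chosen from the unordered sample. Put $q_\theta(\cdot|x,y)=\mathcal N(\theta(x),\sigma^2\mathrm I_p)$ and $U_i=V_i$. Keeping only the mixture component closest to $a_{W_e}$ gives $\MDL(\Q)\le\log\Gamma_r+2nr^2/(2\sigma^2)$. Each class contributes to the dimension at most
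\[
\int\sup_{a\in[0,1]^p}\frac{e^{-\|u-a\|^2/(2\sigma^2)}}{(2\pi\sigma^2)^{p/2}}\,\dd u=\Big(1+\frac1{\sigma\sqrt{2\pi}}\Big)^p.
\]
Apply part i of Theorem~\ref{th:main}.\qed

\subsection{Proof of Theorem~\ref{th:converse}}\label{pr:converse}
\begin{lemma}\label{lem:mixture}
Let $d=\dim(\nu_1,\dots,\nu_N)$, $\bar\nu=\frac1N\sum_i\nu_i$, and $\nu^{\rm sym}=\E_\pi\bigotimes_i\nu_{\pi(i)}$ for a uniform permutation $\pi$. Then $\KL(\nu^{\rm sym}\|\bar\nu^{\otimes N})\le d\log(2eN/d)$.
\end{lemma}
\begin{proof}
The matrix $A_{ij}=\int\phi_i\phi_j\,\dd\nu$ is positive semidefinite and doubly stochastic, with trace $d$. Its eigenvalues $\lambda_i$ lie in $[0,1]$. The likelihood ratio is $L(u^N)=\E_\pi\prod_jN\phi_{\pi(j)}(u_j)$. Expanding its square gives $\bar\nu^{\otimes N}L^2=N^N\per(A)/N!$, where $\per$ is the permanent.

Let $\zeta$ be a circular complex Gaussian vector with covariance $A$. Wick's formula gives $\per(A)=\E\prod_i|\zeta_i|^2$. For $z\in(0,1)$, the AM--GM inequality and $t^N/N!\le z^{-N}e^{zt}$ yield
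\[
\bar\nu^{\otimes N}L^2\le\frac{\E\|\zeta\|^{2N}}{N!}\le z^{-N}\prod_i(1-z\lambda_i)^{-1}\le z^{-N}(1-z)^{-d}.
\]
The last step uses $1-z\lambda\ge(1-z)^\lambda$. By Jensen's inequality, the divergence is at most $\log\bar\nu^{\otimes N}L^2$. With $z=N/(N+d)$, this is at most $d+d\log(1+N/d)\le d\log(2eN/d)$.
\end{proof}

\subsubsection{Part i}
\emph{Step 1: the prior.} A subscript $y$ denotes the conditional law of $U$ given $Y=y$. Take $\Q^*=\bigotimes_i\Rm_{Y_i}$, and fix $(S,W_e)$. Shuffle the training latent variables uniformly within each class. The pair $\mathcal B$ is a function of the shuffled variables and of the ghost pairs.

Under the encoder, the classes of shuffled variables are independent, and the ghost pairs are an independent i.i.d.\ sample from $\Pp$. Class $y$ has a permutation-mixture law $P_y^{\rm sym}$ whose marginals all equal $\Pe_y$. By data processing,
\begin{align*}
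\KL(P_{\mathcal B|S,W_e}\|\Q^*_{\mathcal B|S,W_e})\le{}&\sum_y\KL\big(P_y^{\rm sym}\|\Pe_y^{\otimes n_y}\big)+\sum_yn_y\KL(\Pe_y\|\Rm_y)\\
&+n\sum_y\mu_Y(y)\KL(\Pp_y\|\Rm_y).
\end{align*}
By the chain rule, the last two sums total at most $n[\KL(\Pe\|\Rm)+\KL(\Pp\|\Rm)]$. Let $d_y$ be the dimension of the training measures $P_i$ of class $y$, and let $\hat d=\sum_yd_y$, so that $\E\hat d=\bar d$. By Lemma~\ref{lem:mixture} and the log-sum inequality, the first sum is at most $\sum_yd_y\log(2en_y/d_y)\le\psi(\hat d)$. Taking expectations and using \eqref{eq:score} and concavity,
\begin{equation}\label{eq:upper}
\UMDL(\Q^*)\le\J+\psi(\bar d).
\end{equation}

\emph{Step 2: threshold functions.} Fix $(S,W_e)$ and let $\eta=\sup_fh_D(\Pe f,\Pp f)$. For $t>0$, let $A$ be either $\{g>t\}$ or $\{g<-t\}$. Then $|\Pe(A)-\Pp(A)|\ge2t\,\Rm(A)$ and $\Pe(A)+\Pp(A)=2\Rm(A)$. The lower bound on $h_D$ in Appendix~\ref{pr:rates}, with $f=\mathbf 1_A$, gives $\eta\ge t^2\Rm(A)$. Thus $\Rm(|g|>t)\le2\eta/t^2$.

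If $\eta=0$, then $\Rm g^2=0$. Otherwise, splitting the integral at $\sqrt{\eta/2}<1$,
\[
\Rm g^2=\int_0^12t\,\Rm(|g|>t)\,\dd t\le\frac\eta2+2\eta\log\frac2\eta\le\frac2n\psi(n\eta).
\]
By concavity,
\begin{equation}\label{eq:reverse}
n\,\E[\Rm g^2]\le2\psi(\G).
\end{equation}
Now \eqref{eq:phi} gives $\J\le(4\log2)\psi(\G)\le3\psi(\G)$. Substitute this in \eqref{eq:upper}.\qed

\subsubsection{Part ii}
Fix $(X_i,Y_i^0)_{i\le n}$ and $W_e$. The bits $B_i$ are still independent and uniform. Apply Definition~\ref{def:dim} to $\nu_i=P_i\otimes\delta_{Y_i^0}$, $i\in[n]$. For $b=\pm1$, put $\rho_b=\sum_{i:B_i=b}\phi_i$, and let $\Delta=\rho_+-\rho_-$. Then $\rho_++\rho_-=1$ and $\E_B\Delta^2=\sum_i\phi_i^2$.

The dimension with the full labels is
\[
\hat d=\int\sum_{b=\pm1}\frac{\sum_{i:B_i=b}\phi_i^2}{\rho_b}\,\dd\nu.
\]
A term with $\rho_b\ge1/4$ is at most $4\sum_{i:B_i=b}\phi_i^2$. At most one term has $\rho_b<1/4$, and that term is at most $\rho_b<1/4<\Delta^2$. Therefore
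\begin{equation}\label{eq:dbit}
\E_B\hat d\le5\,\E_B\int\Delta^2\dd\nu.
\end{equation}

Take densities in $(u,y^0)$ with respect to a common dominating measure. Let $\hat p_b$ be the density of $\Pe$ on $\{B=b\}$, that is, the density of the measure $\rho_b\,\nu/n$. The law $\Pp$ has the same density $p$ for both values of $b$. Hence
\begin{align*}
\Rm g^2=\frac12\int\sum_b\frac{(\hat p_b-p)^2}{\hat p_b+p}
&\ge\frac12\int\sum_b\big(\sqrt{\hat p_b}-\sqrt p\big)^2\ge\frac14\int\big(\sqrt{\hat p_+}-\sqrt{\hat p_-}\big)^2\\
&\ge\frac18\int\frac{(\hat p_+-\hat p_-)^2}{\hat p_++\hat p_-}=\frac1{8n}\int\Delta^2\dd\nu.
\end{align*}
With \eqref{eq:dbit} and \eqref{eq:reverse}, this gives $\bar d\le40n\,\E[\Rm g^2]\le80\psi(\G)$.

Since $\bar d\ge1$, we have $\psi(\bar d)\le\bar d\log(2en)$. Part i then yields $\UMDL(\Q^*)\le83\log(2en)\,\psi(\G)$, which is the stated upper bound. The lower bound is part iii of Theorem~\ref{th:main}.\qed

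\subsection{Proof of Theorem~\ref{th:tail}}\label{pr:tail}
Fix $\beta>0$. By Markov's inequality, $\E_\Q[\Phi^\beta|S,W_e]\le\E_\Q[\Phi^\beta]/\delta$ with probability at least $1-\delta$. On this event, \eqref{eq:score} and \eqref{eq:DV}, applied conditionally on $(S,W_e)$, give
\[
\beta n\sup_fh_D(\Pe f,\Pp f)\le C+\log\E_\Q\Phi^\beta.
\]
For the first claim, take $\beta=1/8$ and use \eqref{eq:mgf1} with $\tau=1/2$. For the second, take $\beta=1$ and use \eqref{eq:mgf2}.\qed

\end{document}
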